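# The moment generating function test for multinormality beyond the Gaussian regime: limit laws for i.i.d. and GARCH data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Henze and Jiménez-Gamero test for multivariate normality with a weighted $L^2$-statistic of the empirical moment generating function. The statistic is defined for each weight parameter $\beta>1$, but its limit null distribution was known only for $\beta>2$. We determine the limit laws for every $\beta>1$, and along every bounded sequence of weight parameters, in each dimension. They include stable laws, sums of squared stable variables, and convolutions of a normal with a 1-stable law. We locate the transitions between these laws and find exactly how fast $\beta$ may decrease to 2 before the known approximation fails. For $\beta\le2$, the same limits hold for GARCH residuals, whatever the model parameter and its root-$n$ consistent estimator. We also prove that the test is consistent without moment conditions, as conjectured by Ebner and Henze.

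AMS classification numbers: 62H15, 62G20, 60F05.

## 1 Introduction

Tests for normality that use the moment generating function have been studied by Zghoul (2010), Henze and Jiménez-Gamero (2019), Henze et al. (2019), Henze and Koch (2020), and Henze and Visagie (2020); see the survey of Ebner and Henze (2020). Their null theory rests on the central limit theorem in Hilbert spaces. The recent spectral results of Ebner et al. (2026) and Gkoumas et al. (2026) for characteristic function tests concern the same Gaussian regime. This paper treats the range in which that central limit theorem fails.

Let $X,X_1,X_2,\ldots$ be i.i.d. random vectors in $\mathbb R^d$ with a Lebesgue density, and let $H_0$ be the hypothesis that $X$ is normal. For $n>d$, let $Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n)$, where $\overline X_n$ and $S_n$ are the sample mean and the sample covariance matrix (with divisor $n$). Writing $|\cdot|$ for the Euclidean norm, put
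$$
M_n(t)=\frac1n\sum_{j=1}^n e^{t^\top Y_{n,j}},\qquad m(t)=e^{|t|^2/2},\qquad W_n=\sqrt n\,(M_n-m).
$$
Let $\mathrm L^2_\beta$ be the $L^2$-space on $\mathbb R^d$ with weight $w_\beta(t)=e^{-\beta|t|^2}$ and norm $\|\cdot\|_\beta$. The test of Henze and Jiménez-Gamero (2019), cited below as HJ, rejects $H_0$ for large values of
$$
T_{n,\beta}=\|W_n\|_\beta^2,\qquad \beta>1 .
$$
Their main result (Theorem 3.1) says that, under $H_0$ and for fixed $\beta>2$, the process $W_n$ converges in distribution in $\mathrm L^2_\beta$ to a centred Gaussian element $W$ with covariance kernel
$$
m(s)m(t)\Big(e^{s^\top t}-1-s^\top t-\tfrac12(s^\top t)^2\Big).\tag{1.1}
$$
Ebner and Henze (2020) report the same restriction, and we know of no limit theorem for $1<\beta\le2$. The boundary is of practical interest: in the GARCH simulations of HJ, the power is mostly highest at the smallest tabulated value, $\beta=2.1$.

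We remove the restriction, and we allow the weight parameter to depend on $n$. Besides the limit laws for fixed $\beta\in(1,2]$, this gives the transitions at $\beta=2$ and $\beta=1$. The proofs use only a mild property of the residuals, so they also cover GARCH models.

The closest earlier results come from the random energy model. Bovier et al. (2002) and Ben Arous et al. (2005) found a transition from normal to stable limits for sums $\sum_j\exp(tX_j)$ at a single growing argument $t$. Kabluchko (2011) proved functional versions for geometric Lévy processes. Here all arguments and directions contribute to one quadratic functional, and this makes the answer depend on the dimension. We borrow three ideas: the description of stable limits through extreme observations (LePage et al., 1981), its use for $U$-statistics (Dabrowski et al., 2002), and Lindeberg's replacement method for multilinear forms (Rotar', 1979).

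Section 2 states the limit laws. Section 3 provides two common tools, and Sections 4–6 contain the proofs for the three regimes. Section 7 deals with consistency and Section 8 with GARCH models. Section 9 concludes.

## 2 Limit null distributions in the i.i.d. case

In Sections 2–6, $H_0$ holds and $d$ is fixed. We take $\beta_n>1$ with $\beta_n\to\beta\in[1,2]$ and write $T_n=T_{n,\beta_n}$. All statements hold along subsequences as well.

Let $\varepsilon,\varepsilon'$ be independent $\mathrm N_d(0,\mathrm I_d)$ vectors. Define $r=r_n$ by $n\mathbb P(|\varepsilon|>r)=1$, so that $r^2=2\log n+O(\log\log n)$. Let $x_n$ be any point with $|x_n|=r$, and put
$$
k(x,y)=\Big(\frac{\pi}{\beta_n}\Big)^{d/2}\exp\Big(\frac{|x+y|^2}{4\beta_n}\Big),\qquad b_n=\frac{k(x_n,x_n)}n .
$$
With the notation $\mathbb E[V;B]=\mathbb E[V\mathbf 1_B]$, the other normalizing constants are
$$
\begin{aligned}
\mu_n&=\mathbb E[k(\varepsilon,\varepsilon);|\varepsilon|\le r], &\sigma_n^2&=2\,\mathbb E[k(\varepsilon,\varepsilon')^2;|\varepsilon|\le r,|\varepsilon'|\le r],\\
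a_n&=\mathbb E[k(x_n,\varepsilon);|\varepsilon|>r], &c_n&=n\,\mathbb E[k(\varepsilon,\varepsilon');|\varepsilon|>r,|\varepsilon'|>r].
\end{aligned}
$$

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. Let $\Theta_1,\Theta_2,\ldots$ be uniform on the unit sphere, and let $N,N_1,N_2,\ldots$ be standard normal. These objects are all independent. Put
$$
\Pi_\beta=\sum_{j}\Gamma_j^{-2/\beta}\quad(1\le\beta<2),\qquad
\Lambda=\lim_{A\to\infty}\Big(\sum_{\Gamma_j\le A}\frac1{\Gamma_j}-\log A\Big),
$$
$$
Z_\beta=\lim_{A\to\infty}\Big(\sum_{\Gamma_j\le A}\Gamma_j^{-1/\beta}-\int_0^Au^{-1/\beta}\,du\Big)\quad(1<\beta<2).
$$
The two limits exist almost surely, because the compensated sums over $(1,A]$ are $L^2$-bounded martingales. The laws of $\Pi_\beta$, $\Lambda$ and $Z_\beta$ are stable with indices $\beta/2$, $1$ and $\beta$.

**Theorem 2.1.** *Let $1<\beta<2$, and let $Z'_\beta$ be an independent copy of $Z_\beta$. For each bounded continuous $h:\mathbb R^d\to\mathbb R$,*
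$$
\frac1{b_n}\int h\Big(\frac{\beta_nt}{r}\Big)W_n(t)^2w_{\beta_n}(t)\,dt\ \xrightarrow{\mathcal D}\
\begin{cases}\sum_jh(\Theta_j)\Gamma_j^{-2/\beta},&d\ge2,\\[2pt]
2^{-2/\beta}\big(h(1)Z_\beta^2+h(-1)Z_\beta'^2\big),&d=1.\end{cases}
$$
*In particular, $T_n/b_n$ converges in distribution to $\Pi_\beta$ if $d\ge2$, and to $2^{-2/\beta}(Z_\beta^2+Z_\beta'^2)$ if $d=1$.*

For constant $\beta_n=\beta$, the scale is
$$
b_n\sim\Big(\frac\pi\beta\Big)^{d/2}n^{2/\beta-1}\Big(\frac{(\log n)^{d/2-1}}{\Gamma(d/2)}\Big)^{2/\beta}.
$$

**Theorem 2.2.** *Let $\beta_n\to2$.*

*a) If $d\ge2$ and $b_n/(\sigma_n+b_n)\to p\in[0,1]$, then*
$$
\frac{T_n-\mu_n}{\sigma_n+b_n}\xrightarrow{\mathcal D}(1-p)N+p\Lambda .
$$

*b) Let $d=1$ and $(2-\beta_n)^+\sqrt{\log n}\to c\in[0,\infty]$. If $c=0$, then $(T_n-\mu_n)/\sigma_n\xrightarrow{\mathcal D}N$. If $c>0$, then*
$$
\frac{T_n}{\mu_n}\xrightarrow{\mathcal D}\sum_j\eta_j(c)\,(N_{2j-1}^2+N_{2j}^2),
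$$
*where the $\eta_j(c)$ are the eigenvalues of the kernel $\exp(-s-s'-(s-s')^2/c^2)$ on $L^2(0,\infty)$. For $c=\infty$, the limit is standard exponential.*

**Theorem 2.3.** *Let $\beta_n\to1$.*

*a) If $d\ge3$, then $(T_n-c_n)/b_n\xrightarrow{\mathcal D}\Pi_1$.*

*b) If $d=2$ and $(\beta_n-1)r\to c\in[0,\infty]$, then*
$$
\frac{T_n-c_n}{b_n}\xrightarrow{\mathcal D}\Pi_1-\frac{2\Lambda}{\sqrt\pi}\int_0^\infty e^{-cs-s^2/4}\,ds ,
$$
*where $\Pi_1$ and $\Lambda$ are built from the same Poisson process.*

*c) If $d=1$, then $(T_n-c_n)/a_n\xrightarrow{\mathcal D}-2\Lambda$.*

If $\beta_n$ has a finite limit greater than 2, the theorem of HJ gives the limit law, since $T_{n,\beta}$ is monotone in $\beta$. Hence every bounded sequence in $(1,\infty)$ has a subsequence covered by that theorem or by one of the three above.

We record three consequences of Theorem 2.2. Let $\omega=2\pi^{d/2}/\Gamma(d/2)$ and $\ell=\log n$.

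**Corollary 2.4.** *For $\beta_n\equiv2$ we have $\mu_n=\omega r^d/(d2^d)$, $\sigma_n^2\sim2\pi^{d/2}\mu_n$ and $b_n\sim\omega r^{d-2}/2^d$. Moreover,*
$$
\frac{T_{n,2}-\mu_n}{\sigma_n}\xrightarrow{\mathcal D}N\quad(d\le3),\qquad
\frac{T_{n,2}-\mu_n}{b_n}\xrightarrow{\mathcal D}\begin{cases}2N+\Lambda,&d=4,\\ \Lambda,&d\ge5.\end{cases}
$$

**Corollary 2.5.** *In Theorem 2.2 a), $p=0$ if and only if $\chi_n\to0$, and $p=1$ if and only if $\chi_n\to\infty$, where*
$$
\chi_n=\begin{cases}(2-\beta_n)^+\ell^{1/4},&d=2,\\ (2-\beta_n)^+\ell^{1/2},&d=3,\\ n^{2-\beta_n},&d=4,\\ n^{2-\beta_n}\ell^{d/2-2}(\log\ell)^{d/2},&d\ge5.\end{cases}
$$

**Corollary 2.6.** *Let $\beta_n>2$ and $\beta_n\to2$, and put $\chi_n'=n^{2-\beta_n}\ell^{d/2}(\log\ell)^{d/2-2}$. Then*
$$
\sup_x\big|\mathbb P(T_n\le x)-\mathbb P(\|W\|_{\beta_n}^2\le x)\big|\to0\quad\text{if and only if}\quad\chi_n'\to0 .
$$
*If $\chi_n'\to\infty$, the test whose critical value is the $(1-\alpha)$-quantile of $\|W\|^2_{\beta_n}$, $0<\alpha<1$, has size tending to 0.*

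**Remark 2.7.** By Corollary 2.4, $T_{n,2}/\mu_n\to1$ in probability. Hence $\|W_n\|_\beta\to\infty$ in probability for each $\beta\in(1,2]$, and $\beta>2$ is necessary for tightness of $W_n$ in $\mathrm L^2_\beta$. For $\beta<2$, Theorem 2.1 shows that the mass of $W_n^2w_\beta$ escapes to distance $r/\beta$ from the origin.

## 3 Residuals and extreme observations

Norms and inner products without a subscript are those of $\mathrm L^2_{\beta_n}$. The letter $C$ denotes constants not depending on $n$, and $\asymp$ means that a ratio is bounded away from 0 and $\infty$. Put $e_x(t)=e^{t^\top x}$. Gaussian integration gives
$$
\|e_x\|_\gamma^2=\Big(\frac\pi\gamma\Big)^{d/2}e^{|x|^2/\gamma},\qquad
\langle e_x,e_y\rangle=k(x,y)=\|e_x\|\,\|e_y\|\,e^{-|x-y|^2/(4\beta_n)}.\tag{3.1}
$$
Thus $\mathbb E\|e_\varepsilon\|_\gamma<\infty$ for $\gamma>1$, and $\mathbb E\|e_\varepsilon\|^2_\gamma<\infty$ for $\gamma>2$. Also $m=\mathbb Ee_\varepsilon$.

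### 3.1 Removing the estimated parameters

We use only the following property of the $Y_{n,j}$.

**(R)** $Y_{n,j}=\varepsilon_j+\Delta_{n,j}$, where the $\varepsilon_j$ are i.i.d. $\mathrm N_d(0,\mathrm I_d)$, $\max_{j\le n}|\Delta_{n,j}|=O_{\mathbb P}(1)$, and
$$
n^{-1/2}\sum_{j=1}^n|\Delta_{n,j}|\,e^{a|\varepsilon_j|^2}=O_{\mathbb P}(1)\quad\text{for each }a<1/2 .
$$

For scaled residuals we may take $X_j=\varepsilon_j$. Indeed, an affine map of the data changes $(Y_{n,j})_j$ by an orthogonal matrix that depends on the data only through $S_n$. Under $H_0$, the array $(Y_{n,j})_j$ is independent of $S_n$ and has an orthogonally invariant law, so the law of $W_n$ is unaffected. Then $|\Delta_{n,j}|\le O_{\mathbb P}(n^{-1/2})(1+|\varepsilon_j|)$ uniformly in $j$, which gives (R).

Put $W_n^\circ=n^{-1/2}\sum_{j\le n}(e_{\varepsilon_j}-m)$ and $T_n^\circ=\|W_n^\circ\|^2$.

**Lemma 3.1.** *Under (R), $\|W_n-W_n^\circ\|_\gamma=O_{\mathbb P}(1)$ for each $\gamma>1$. Moreover, $T_n-T_n^\circ$ is $O_{\mathbb P}(1)$ if $\beta=2$, and $O_{\mathbb P}(n^{3/4})$ if $\beta=1$.*

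*Proof.* Let $0<\gamma'<\gamma$ and $|\Delta|\le M$. We have $|e^{t^\top\Delta}-1|\le|\Delta||t|e^{M|t|}$ and $|t|^2e^{2M|t|}w_\gamma(t)\le Cw_{\gamma'}(t)$. On the event $\{\max_j|\Delta_{n,j}|\le M\}$, (3.1) therefore yields
$$
\|W_n-W_n^\circ\|_\gamma\le Cn^{-1/2}\sum_j|\Delta_{n,j}|\,e^{|\varepsilon_j|^2/(2\gamma')}.\tag{3.2}
$$
Choosing $\gamma'>1$ proves the first claim.

If $\gamma\le\beta_n$ and $\gamma+\delta\le2\beta_n$, the Cauchy–Schwarz inequality gives
$$
|T_n-T_n^\circ|\le\|W_n-W_n^\circ\|_\gamma^2+2\|W_n-W_n^\circ\|_\gamma\|W_n^\circ\|_\delta .
$$
For $\beta=2$, take $\gamma=3/2$ and $\delta=9/4$, and use $\mathbb E\|W_n^\circ\|_\delta^2\le\mathbb E\|e_\varepsilon\|^2_\delta<\infty$.

For $\beta=1$, take $\gamma=0.95$, $\delta=1.05$ and $1/(2\gamma')=0.55$. With probability tending to one, $\max_j|\varepsilon_j|^2\le2.5\log n$. Hence (3.2) and (R) with $a=0.45$ give $\|W_n-W_n^\circ\|_\gamma=O_{\mathbb P}(n^{1/4})$. Finally, $\mathbb E\|W_n^\circ\|_\delta\le2\sqrt n\,\mathbb E\|e_\varepsilon\|_\delta$. ∎

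### 3.2 Splitting the sample

As $u\to\infty$, locally uniformly in $a>0$,
$$
\int_{|x|>u}e^{-a|x|^2}dx\sim\frac{\omega}{2a}u^{d-2}e^{-au^2},\qquad\int_{|x|\le u}e^{a|x|^2}dx\sim\frac{\omega}{2a}u^{d-2}e^{au^2}.
$$
Let $\varphi$ be the density of $\varepsilon$. Put $\kappa=\kappa_n=1/\beta_n-1/2$, and define $\rho_n(u)$ by $n\mathbb P(|\varepsilon|>\rho_n(u))=u$. It follows that
$$
n\varphi(x_n)\sim\frac{r^{2-d}}\omega,\qquad\rho_n(u)^2-r^2\to-2\log u,\qquad b_n\sim\frac{\omega\, r^{d-2}e^{\kappa r^2}}{(2\beta)^{d/2}}.\tag{3.3}
$$
In particular, $b_n=n^{2/\beta-1+o(1)}$.

Fix $A\ge5$, and put $\rho=\rho_n(A)$ and $v_n(x)=e^{(|x|^2-r^2)/2}$. Then $\|e_x\|^2=nb_nv_n(x)^{2/\beta_n}$. For $q_n\to q$, the same asymptotics give
$$
\begin{aligned}
n\mathbb E[v_n(\varepsilon)^{q_n};|\varepsilon|\le\rho]&\to\frac{A^{1-q}}{q-1}\qquad(q>1),\\
n\mathbb E[v_n(\varepsilon)^{q_n};|\varepsilon|>\rho]&\to\frac{A^{1-q}}{1-q}\qquad(q<1).
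\end{aligned}\tag{3.4}
$$

Take the following objects, independent of each other and of the $\Theta_j$:

- i.i.d. vectors $\xi_1,\ldots,\xi_n$ with the law of $\varepsilon$ given $|\varepsilon|\le\rho$;
- i.i.d. variables $U_1,U_2,\ldots$, uniform on $(0,A)$;
- a sequence $\nu_n\sim\mathrm{Bin}(n,A/n)$ that converges almost surely to a Poisson variable $\nu$ with mean $A$.

Then $\zeta_j=\rho_n(U_j)\Theta_j$ has the law of $\varepsilon$ given $|\varepsilon|>\rho$. Up to order, $\zeta_1,\ldots,\zeta_{\nu_n},\xi_{\nu_n+1},\ldots,\xi_n$ is a standard normal sample. Since $nm=(n-A)\mathbb Ee_{\xi_1}+A\mathbb Ee_{\zeta_1}$, we obtain
$$
W_n^\circ\overset{\mathcal D}=L_n+H_n+R_n,\tag{3.5}
$$
where
$$
L_n=\frac1{\sqrt n}\sum_{j\le n}(e_{\xi_j}-\mathbb Ee_{\xi_1}),\qquad
H_n=\frac1{\sqrt n}\Big(\sum_{j\le\nu_n}e_{\zeta_j}-A\mathbb Ee_{\zeta_1}\Big),
$$
$$
R_n=\frac1{\sqrt n}\Big(A\mathbb Ee_{\xi_1}-\sum_{j\le\nu_n}e_{\xi_j}\Big).
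$$
Here $L_n$ and $H_n$ are independent, $\mathbb E\|L_n\|^2\le\mathbb E\|e_{\xi_1}\|^2$, and $\mathbb E\|R_n\|\le2An^{-1/2}\mathbb E\|e_{\xi_1}\|$. For $\beta<2$, (3.4) thus shows that
$$
\limsup_{n\to\infty}\frac{\mathbb E\|L_n\|^2}{b_n}\le\frac{A^{1-2/\beta}}{2/\beta-1},\qquad\|R_n\|=o_{\mathbb P}(\sqrt{b_n}).\tag{3.6}
$$

For bounded continuous $h$, write
$$
[f,f']_n=\int h(\beta_nt/r)f(t)f'(t)w_{\beta_n}(t)\,dt.
$$
Also put $g_n=\sqrt n\,\mathbb E[e_\varepsilon;|\varepsilon|>r]$.

**Lemma 3.2.** *If $1<\beta\le2$, then almost surely*
$$
\frac{[H_n,H_n]_n}{b_n}\to\begin{cases}\sum_{j\le\nu}h(\Theta_j)U_j^{-2/\beta},&d\ge2,\\[3pt]
\sum_{\theta=\pm1}h(\theta)\Big(\sum_{j\le\nu,\,\Theta_j=\theta}U_j^{-1/\beta}-\frac12\int_0^Au^{-1/\beta}du\Big)^2,&d=1.\end{cases}
$$
*If $\beta=1$, the same holds for $H_n+g_n$, with $\int_1^A$ in place of $\int_0^A$.*

*Proof.* Let $F_j=e_{\zeta_j}/\sqrt{nb_n}$. Then
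$$
\frac{H_n}{\sqrt{b_n}}=\sum_{j\le\nu_n}F_j-A\mathbb EF_1,\qquad\frac{H_n+g_n}{\sqrt{b_n}}=\sum_{j\le\nu_n}F_j-A\mathbb E[F_1;U_1\ge1].
$$
By (3.3), $\|F_j\|\to U_j^{-1/\beta}$ and $\zeta_j/r\to\Theta_j$. Also, $|\zeta_i-\zeta_j|$ tends to 0 if $\Theta_i=\Theta_j$, and to $\infty$ otherwise. The function $e_xe_yw_{\beta_n}/k(x,y)$ is the density of $\mathrm N_d((x+y)/(2\beta_n),\mathrm I_d/(2\beta_n))$. Together with (3.1), these facts give
$$
[F_i,F_j]_n\to h(\Theta_i)(U_iU_j)^{-1/\beta}\,\mathbf 1\{\Theta_i=\Theta_j\}.\tag{3.7}
$$

Now expand the quadratic form. Its terms are the $[F_i,F_j]_n$ and their integrals over one or both of two independent arguments. We have $|[F_i,F_j]_n|\le\sup|h|\,\|F_i\|\|F_j\|$.

If $\beta>1$, then (3.4) shows that $\mathbb E\|F_1\|^q$ is bounded for $1<q<\beta$. By uniform integrability we may pass to the limit under the integrals. If $\beta=1$, we integrate only over $\{U_j\ge1\}$, where $\|F_j\|\le1$, and bounded convergence applies. It remains to note that $\mathbb P(\Theta_1=\theta)$ is 0 for $d\ge2$, and $1/2$ for $d=1$, $\theta=\pm1$. ∎

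The set $\{(U_j,\Theta_j):j\le\nu\}$ has the law of $\{(\Gamma_j,\Theta_j):\Gamma_j\le A\}$. In particular,
$$
\Lambda_A=\sum_{j\le\nu}U_j^{-1}-\log A
$$
can be coupled with $\Lambda$ so that $\mathbb E(\Lambda-\Lambda_A)^2=1/A$.

We let first $n$ and then $A$ tend to infinity, using Theorem 4.2 of Billingsley (1968) in the following form. Suppose that $V_n\overset{\mathcal D}=V_{n,A}+E_{n,A}$, that $V_{n,A}\xrightarrow{\mathcal D}V_A$ as $n\to\infty$, and that $V_A\xrightarrow{\mathcal D}V$ as $A\to\infty$. If $\lim_A\limsup_n\mathbb P(|E_{n,A}|>\delta)=0$ for each $\delta>0$, then $V_n\xrightarrow{\mathcal D}V$.

## 4 The case $1<\beta<2$

*Proof of Theorem 2.1.* As $A\to\infty$, the limits in Lemma 3.2 converge in distribution to those in the theorem. For $d\ge2$, this follows from absolute convergence of the series. For $d=1$, the points with marks $+1$ and $-1$ form independent Poisson processes, each distributed as $\{2\Gamma_j\}$. Each compensated sum therefore converges to a copy of $2^{-1/\beta}Z_\beta$.

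Taking $h=1$, we also see that the limits of $\|H_n\|^2/b_n$ are tight as $A\to\infty$. Now use
$$
\big|[f+f',f+f']_n-[f,f]_n\big|\le\sup|h|\,\|f'\|\,(2\|f\|+\|f'\|)\tag{4.1}
$$
with $f=H_n$ and $f'=L_n+R_n$. By (3.5), (3.6) and Billingsley's theorem, the assertion holds for $W_n^\circ$. Since $b_n\to\infty$, Lemma 3.1 and (4.1) transfer it to $W_n$. ∎

## 5 The case $\beta_n\to2$

Consider the operators $K_u=\mathbb E[e_\varepsilon\otimes e_\varepsilon;|\varepsilon|\le u]$ on $\mathrm L^2_{\beta_n}$, and let $\lambda_{n,1}\ge\lambda_{n,2}\ge\cdots$ be the eigenvalues of $K_r$. We have $K_r=JJ^*$, where $Jf=\int_{|x|\le r}f(x)\sqrt{\varphi(x)}\,e_x\,dx$. The operator $J^*J$ has the same nonzero eigenvalues, and its kernel is
$$
\sqrt{\varphi(x)\varphi(y)}\,k(x,y)=(2\beta_n)^{-d/2}\exp\Big(\frac\kappa2(|x|^2+|y|^2)-\frac{|x-y|^2}{4\beta_n}\Big),\quad|x|,|y|\le r.\tag{5.1}
$$
Thus $Q_n=\sum_j\lambda_{n,j}N_j^2$ has mean $\mu_n$ and variance $\sigma_n^2$. In this section $\kappa\to0$. We write $z=|\kappa|r^2$ and $s_n=\sigma_n+b_n$.

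**Lemma 5.1.** *We have*
$$
\begin{aligned}
\sigma_n^2&\asymp\frac{r^d}{(1+z)^{d/2}},&\lambda_{n,1}&\le C&&\text{if }\kappa\le0,\\
\sigma_n^2&\asymp\frac{r^de^{2z}}{(1+z)(1+\kappa r)},&\lambda_{n,1}&\le\frac{Ce^z}{1+\kappa r}&&\text{if }\kappa>0.
\end{aligned}
$$

*Proof.* Schur's test with the function $e^{\kappa|x|^2/2}$ gives
$$
\lambda_{n,1}\le\sup_x\int_{|y|\le r}e^{\kappa|y|^2-|x-y|^2/(4\beta_n)}dy\le Ce^{\kappa^+r^2}.
$$
The surface integral of $e^{-|x-y|^2/(4\beta_n)}$ over $\{|y|=u\}$ is bounded uniformly in $x$ and $u$, because a sphere meets each unit cube in a set of bounded area. For $\kappa>0$, this gives the further bound $\lambda_{n,1}\le C\int_0^re^{\kappa u^2}du\le Ce^z/(\kappa r)$. The claims on $\lambda_{n,1}$ follow.

By (5.1),
$$
\sigma_n^2\asymp\iint_{|x|,|y|\le r}e^{\kappa(|x|^2+|y|^2)-|x-y|^2/(2\beta_n)}\,dx\,dy .
$$
Let $\kappa\le0$ and $R=\min(r,|\kappa|^{-1/2})$, so that $R\asymp r/\sqrt{1+z}$ and $R\to\infty$. The integral is at most $C\int_{|x|\le r}e^{\kappa|x|^2}dx\le CR^d$. Restricting it to $|x|,|y|\le R$ gives a lower bound of the same order.

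Let $\kappa>0$. In polar coordinates, $|u\theta-u'\theta'|^2=(u-u')^2+uu'|\theta-\theta'|^2$. The angular integral, including the Jacobian, is of order $(uu')^{d-1}(1+uu')^{-(d-1)/2}$. This is at most $r^{d-1}$, and it is of order $r^{d-1}$ for $u,u'\in[r/2,r]$. For $u=r-s$ we have $z-2\kappa rs\le\kappa u^2\le z-\kappa rs$. Up to constants, $\sigma_n^2/(r^{d-1}e^{2z})$ therefore lies between $I(2\kappa r,r/2)$ and $I(\kappa r,r)$, where
$$
I(a,b)=\int_0^b\!\!\int_0^be^{-a(s+s')-(s-s')^2/(2\beta_n)}\,ds\,ds' .
$$
With $b'=\min(b,1/a)$, we have $I(a,b)\asymp b'\min(b',1)$. For the upper bound, drop either the Gaussian factor or $e^{-as'}$. For the lower bound, restrict to $[0,b']^2$. In both of our cases, $b'\asymp r/(1+z)$ and $\min(b',1)\asymp1/(1+\kappa r)$. ∎

Lemma 5.1 and (3.3) yield
$$
\frac{b_n^2}{\sigma_n^2}\asymp\begin{cases}r^{d-4}(1+z)^{d/2}e^{-2z},&\kappa\le0,\\ r^{d-4}(1+z)(1+\kappa r),&\kappa>0.\end{cases}\tag{5.2}
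$$
For $\kappa>0$, they also yield $\lambda_{n,1}^2/\sigma_n^2\le Cr^{1-d}(r^{-1}+\kappa r)/(1+\kappa r)$. We conclude:

(i) $\sigma_n\to\infty$;

(ii) $\lambda_{n,1}=o(\sigma_n)$ if $d\ge2$, or if $d=1$ and $\kappa^+r\to0$;

(iii) $b_n=o(\sigma_n)$ if $d=1$.

The next lemma is an instance of Lindeberg's method. We write $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm.

**Lemma 5.2.** *Let $f_1,\ldots,f_n$ be i.i.d. centred elements of a separable Hilbert space whose covariance operator $\mathcal C$ has eigenvalues $\eta_j$. Suppose that $\|\mathcal C\|_{\rm HS}\le1$ and $\|f_1\|^2\le n\tau$, where $1/n\le\tau\le1$. Then the characteristic functions of*
$$
\frac1n\sum_{i\ne j}\langle f_i,f_j\rangle\qquad\text{and}\qquad\sum_j\eta_j(N_j^2-1)
$$
*differ at $\theta$ by at most $C(|\theta|+|\theta|^3)\sqrt\tau$, with an absolute constant $C$.*

*Proof.* Replace the $f_i$, one at a time, by independent centred Gaussian elements $f_i'$ with covariance $\mathcal C$. At step $i$, the part of the statistic that involves the $i$th argument $y\in\{f_i,f_i'\}$ is
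$$
I(y)=\frac2n\sum_{j\ne i}\langle y,y_j\rangle,\qquad y_j\in\{f_j,f_j'\}.
$$
Given the $y_j$, its first two moments are the same for both choices of $y$. By Taylor's formula, the step changes the characteristic function by at most $|\theta|^3\max_y\mathbb E|I(y)|^3$.

We have
$$
\mathbb E\langle\mathcal Cf_1,f_1\rangle^2\le n\tau\operatorname{tr}\mathcal C^2\le n\tau,\qquad\mathbb E\langle\mathcal Cf_1',f_1'\rangle^2\le3\le3n\tau,\qquad\mathbb E\langle f_1,f_2\rangle^4\le n^2\tau^2 .
$$
If $y$ or $y_j$ is Gaussian, conditioning on the other one gives $\mathbb E\langle y,y_j\rangle^4\le9n\tau$. Conditioning on $y$, we obtain $\mathbb EI(y)^2\le4/n$ and
$$
\mathbb EI(y)^4\le\frac{16}{n^4}\Big(\sum_{j\ne i}\mathbb E\langle y,y_j\rangle^4+3n^2\,\mathbb E\langle\mathcal Cy,y\rangle^2\Big)\le\frac{C\tau}n .
$$
Hence $\mathbb E|I(y)|^3\le C\sqrt\tau/n$, and the $n$ steps together cost at most $C|\theta|^3\sqrt\tau$.

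The resulting statistic is $\|n^{-1/2}\sum_if_i'\|^2-n^{-1}\sum_i\|f_i'\|^2$. The first term has the law of $\sum_j\eta_jN_j^2$. The second has mean $\sum_j\eta_j$ and variance at most $2/n\le2\tau$. ∎

We also need the Hoffman–Wielandt inequality (see Bhatia and Elsner, 1994). For positive Hilbert–Schmidt operators $K$ and $K'$, it states that the $\ell^2$-distance between the decreasing sequences of eigenvalues is at most $\|K-K'\|_{\rm HS}$.

*Proof of Theorem 2.2.* By Lemma 3.1 and (i), it suffices to treat $T_n^\circ$. We first show that, in each dimension and for each real $\theta$,
$$
\mathbb Ee^{\mathrm i\theta(T_n^\circ-\mu_n)/s_n}-\mathbb Ee^{\mathrm i\theta(Q_n-\mu_n)/s_n}\;\mathbb Ee^{\mathrm i\theta b_n\Lambda/s_n}\to0.\tag{5.3}
$$
Fix $A$ and use (3.5). Both $\mu_n$ and $b_n$ are at most $n^{o(1)}$, and $\|H_n\|^2=O_{\mathbb P}(b_n)$ by Lemma 3.2. So $\|L_n+H_n\|=O_{\mathbb P}(n^{1/4})$. Since $\mathbb E\|e_{\xi_1}\|=O(1)$, we have $\|R_n\|=O_{\mathbb P}(n^{-1/2})$. Omitting $R_n$ thus changes the squared norm by $o_{\mathbb P}(1)$.

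*The covariance of $L_n$.* Let $f_j=e_{\xi_j}-\mathbb Ee_{\xi_1}$. Its covariance operator is
$$
\mathcal C_n=(1-A/n)^{-1}K_\rho-\mathbb Ee_{\xi_1}\otimes\mathbb Ee_{\xi_1},
$$
which differs from $K_\rho$ by $O(1)$ in trace norm. Furthermore, $K_r-K_\rho=Ab_n\mathbb E[F_1\otimes F_1;U_1\ge1]$. By (3.7) and bounded convergence, this difference has trace $b_n(\log A+o(1))$. Its squared Hilbert–Schmidt norm is
$$
A^2b_n^2\,\mathbb E[\langle F_1,F_2\rangle^2;U_1\ge1,U_2\ge1].
$$
This is $o(b_n^2)$ if $d\ge2$, and $O(b_n^2)=o(\sigma_n^2)$ if $d=1$. Hence
$$
\operatorname{tr}\mathcal C_n=\mu_n-b_n\log A+o(s_n),\qquad\|\mathcal C_n-K_r\|_{\rm HS}=o(s_n).\tag{5.4}
$$

*The terms involving $H_n$.* For large $n$ we have $\mathcal C_n\le2K_r$. By independence, (ii) and (iii),
$$
\mathbb E\big[\langle L_n,H_n\rangle^2\mid H_n\big]\le2\lambda_{n,1}\|H_n\|^2=O_{\mathbb P}(\lambda_{n,1}b_n)=o_{\mathbb P}(s_n^2).
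$$
Moreover, $\|H_n\|^2-b_n\log A=b_n\Lambda_A+o_{\mathbb P}(s_n)$. For $d\ge2$, this is Lemma 3.2. For $d=1$, both sides are $o_{\mathbb P}(s_n)$ by (iii).

*The term $\|L_n\|^2$.* Write it as $D_n+V_n$, where $D_n=n^{-1}\sum_j\|f_j\|^2$ and $V_n=n^{-1}\sum_{i\ne j}\langle f_i,f_j\rangle$. Since $\mathbb ED_n=\operatorname{tr}\mathcal C_n$, we have shown that
$$
T_n^\circ-\mu_n\overset{\mathcal D}=V_n+b_n\Lambda_A+(D_n-\mathbb ED_n)+o_{\mathbb P}(s_n),
$$
with $V_n$ independent of $\Lambda_A$. By (3.4) with $q=2$,
$$
\operatorname{Var}D_n\le16n^{-1}\mathbb E\|e_{\xi_1}\|^4\sim16b_n^2/A .
$$
For large $n$, (3.3) and (5.4) give $\|f_j\|^2\le5nb_n/A$ and $\|\mathcal C_n\|_{\rm HS}\le s_n$. So Lemma 5.2 applies to $f_j/\sqrt{s_n}$ with $\tau=5/A$. By (5.4) and the Hoffman–Wielandt inequality, replacing the eigenvalues of $\mathcal C_n$ by the $\lambda_{n,j}$ changes the centred Gaussian series by $o(s_n)$ in $L^2$.

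Finally, $\mathbb E(\Lambda-\Lambda_A)^2=1/A$. The upper limit of the modulus of the left side of (5.3) is therefore at most $C(|\theta|+|\theta|^3)A^{-1/2}$, with $C$ independent of $A$. This proves (5.3).

*Identification of the limits.* If $\lambda_{n,1}=o(\sigma_n)$, Lyapunov's theorem gives $(Q_n-\mu_n)/\sigma_n\xrightarrow{\mathcal D}N$. Note that $\sqrt8\,\kappa r=(1+o(1))(2-\beta_n)\sqrt{\log n}$. In view of (ii) and (iii), (5.3) proves a) and the case $c=0$ of b).

Now let $d=1$ and $c>0$, so that $z\to\infty$. Substitute $x=\pm(r-s/(\kappa r))$ with $0<s<z$. Then $\kappa x^2=z-2s+s^2/z\le z-s$, and dominated convergence gives $\mu_n\sim e^z/(2\kappa r)$.

The substitution makes $J^*J/\mu_n$ unitarily equivalent to an integral operator on $\{-1,1\}\times(0,z)$, whose kernel we extend by zero to $s,s'\in(0,\infty)$. By (5.1), this kernel is bounded by $Ce^{-(s+s')/2}$. It converges to $\exp(-s-s'-(s-s')^2/c^2)$ for equal signs, and to 0 for opposite signs. It therefore converges in Hilbert–Schmidt norm.

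Consequently $s_n/\mu_n$ has a finite positive limit. By the Hoffman–Wielandt inequality,
$$
Q_n/\mu_n-1\xrightarrow{\mathcal D}\sum_j\eta_j(c)(N_{2j-1}^2+N_{2j}^2-2).
$$
Since $\sum_j\eta_j(c)=\int_0^\infty e^{-2s}ds=1/2$, the assertion follows from (5.3) and (iii). For $c=\infty$ the kernel has rank one, and the limit is $(N_1^2+N_2^2)/2$. ∎

*Proof of Corollary 2.4.* Here $\kappa=0$. By (5.1), $\mu_n=2^{-d}\omega r^d/d$ and $\sigma_n^2\sim2\cdot4^{-d}(4\pi)^{d/2}\omega r^d/d$. The formula for $b_n$ is (3.3). Hence $b_n/\sigma_n$ tends to $0$, $1/2$ or $\infty$ according as $d\le3$, $d=4$ or $d\ge5$. ∎

*Proof of Corollary 2.5.* We have $2\kappa r^2=(1+o(1))(2-\beta_n)\ell$. If $z=O(\log\ell)$, then even $e^{2\kappa r^2}\sim n^{2-\beta_n}$. We apply (5.2) along subsequences on which $\kappa$ has constant sign.

For $d=2,3$ and $\kappa\le0$, the ratio in (5.2) tends to 0. For $\kappa>0$, it has the order of $\kappa^2r+o(1)$ if $d=2$, and of $(r^{-1}+\kappa r)(1+\kappa r)$ if $d=3$. For $d=4$, it tends to 0 exactly when $\kappa r^2\to-\infty$, and to $\infty$ exactly when $\kappa r^2\to\infty$. This settles $d\le4$.

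Let $d\ge5$. If $\kappa>0$, both the ratio and $\chi_n$ tend to $\infty$. If $\kappa\le0$, we may assume that $z/\log\ell$ converges in $[0,\infty]$. For the limit 0, both tend to $\infty$. For the limit $\infty$, both tend to 0. Otherwise they have the same order. ∎

*Proof of Corollary 2.6.* Let $\bar\mu_n$ and $\bar\sigma_n$ be defined as $\mu_n$ and $\sigma_n$, but with $r=\infty$. By (5.1),
$$
\bar\sigma_n^2=2\pi^d(\beta_n(\beta_n-2))^{-d/2}\asymp|\kappa|^{-d/2}\to\infty .
$$
By (1.1), the covariance operator of $W$ is $K_\infty$ minus a positive operator of bounded trace. By Schur's test, the norm of $K_\infty$ is bounded. Lyapunov's theorem thus gives
$$
(\|W\|_{\beta_n}^2-\bar\mu_n)/\bar\sigma_n\xrightarrow{\mathcal D}N.\tag{5.5}
$$
Next,
$$
\bar\mu_n-\mu_n=(2\beta_n)^{-d/2}\int_{|x|>r}e^{\kappa|x|^2}dx\asymp|\kappa|^{-d/2}(1+z)^{d/2-1}e^{-z}.
$$
Put $\delta_n=(\bar\mu_n-\mu_n)/\bar\sigma_n$. From (5.1), $0\le\bar\sigma_n^2-\sigma_n^2\le C\delta_n\bar\sigma_n$. If $d\ge2$, then (3.3) gives $b_n\le C|\kappa|\delta_n\bar\sigma_n$. If $d=1$, then $b_n=o(\bar\sigma_n)$ by (iii).

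Pass to a subsequence with $\delta_n\to\delta\in[0,\infty]$. If $\delta<\infty$, then $\sigma_n\sim\bar\sigma_n$ and $b_n=o(\sigma_n)$, and Theorem 2.2 gives $(T_n-\bar\mu_n)/\bar\sigma_n\xrightarrow{\mathcal D}N-\delta$. If $\delta=\infty$, then $T_n-\mu_n=O_{\mathbb P}(s_n)=o_{\mathbb P}(\delta_n\bar\sigma_n)$, so $(T_n-\bar\mu_n)/\bar\sigma_n\to-\infty$ in probability. Comparison with (5.5) proves the corollary with $\delta_n$ in place of $\chi_n'$.

Finally, $\delta_n^2\asymp r^dz^{-d/2}(1+z)^{d-2}e^{-2z}$. Both $\delta_n^2$ and $\chi_n'$ tend to $\infty$ if $z/\log\ell\to0$, and both tend to 0 if $z/\log\ell\to\infty$. If $z\asymp\log\ell$, they have the same order. ∎

## 6 The case $\beta_n\to1$

*Proof of Theorem 2.3.* Since $b_n=n^{1+o(1)}$, Lemma 3.1 allows us to consider $T_n^\circ$. Put $G_n=W_n^\circ+g_n$. As $\|g_n\|^2=c_n$, we have
$$
T_n^\circ-c_n=\|G_n\|^2-2\langle G_n,g_n\rangle,\qquad G_n\overset{\mathcal D}=L_n+(H_n+g_n)+R_n.\tag{6.1}
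$$

Let $\psi(x)=\langle e_x,g_n\rangle/\sqrt n=\mathbb E[k(x,\varepsilon);|\varepsilon|>r]$. Completing the square in $k(x,y)\varphi(y)$ gives
$$
\frac{\psi(x)}{a_n}=v_n(x)^{1/(2\beta_n-1)}\,\frac{p_n(x)}{p_n(x_n)},
$$
where
$$
p_n(x)=\mathbb P\Big(\big|x+\sqrt{2\beta_n(2\beta_n-1)}\,\varepsilon\big|>(2\beta_n-1)r\Big).
$$
As a noncentral chi-square tail probability, $p_n(x)$ is a nondecreasing function of $|x|$.

Let $\Phi$ be the standard normal distribution function. By the Neyman–Pearson lemma, shifting a standard normal vector by $y$ changes $\Phi^{-1}$ of the probability of any set by at most $|y|$. Hence $\Phi^{-1}\circ p_n$ is 1-Lipschitz. Projecting onto the direction of $x_n$ shows that
$$
\Phi^{-1}(p_n(x_n))\ge-2(\beta_n-1)r=-o(r).
$$
Since $0<(\log\Phi)'(u)\le C(1+\max(-u,0))$ and $|\zeta_j|-r=O(1/r)$, we get $p_n(\zeta_j)/p_n(x_n)\to1$. Thus
$$
\psi(\zeta_j)/a_n\to1/U_j,\qquad\psi(x)\le a_nv_n(x)^{1/(2\beta_n-1)}\quad\text{for }|x|\le r.\tag{6.2}
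$$

By (6.2) and bounded convergence, almost surely
$$
\langle H_n+g_n,g_n\rangle=\sum_{j\le\nu_n}\psi(\zeta_j)-A\mathbb E[\psi(\zeta_1);U_1\ge1]=a_n(\Lambda_A+o(1)).
$$
By (6.2) and (3.4) with $q=2$,
$$
\mathbb E\langle L_n,g_n\rangle^2\le n\mathbb E\psi(\xi_1)^2\le(1+o(1))\frac{a_n^2}A,\qquad\mathbb E|\langle R_n,g_n\rangle|\le2A\mathbb E\psi(\xi_1)=o(a_n).
$$
Combine these facts with Lemma 3.2 and (3.6), and let $A\to\infty$. For $d\ge2$, Billingsley's theorem gives
$$
\big(\|G_n\|^2/b_n,\ \langle G_n,g_n\rangle/a_n\big)\xrightarrow{\mathcal D}(\Pi_1,\Lambda).
$$
For $d=1$, the first component is $O_{\mathbb P}(1)$, and the second converges in distribution to $\Lambda$.

It remains to compare $a_n$ with $b_n$. Take $x_n=(r,0,\ldots,0)^\top$ and substitute $\varepsilon=x_n+y$ in the definition of $a_n$. By (3.1) and (3.3),
$$
\frac{a_n}{b_n}\sim\frac{r^{2-d}}\omega\int_{2ry_1+|y|^2>0}\exp\Big(-\frac{\beta_n-1}{2\beta_n}(2ry_1+|y|^2)-\frac{|y|^2}{4\beta_n}\Big)dy .
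$$
The integral is bounded, so $a_n/b_n\to0$ for $d\ge3$. For $d=2$, dominated convergence gives $a_n/b_n\to\pi^{-1/2}\int_0^\infty e^{-cs-s^2/4}ds$. For $d=1$, restricting to $0<y<1$ gives
$$
\frac{a_n}{b_n}\ge\frac{r}{C(1+(\beta_n-1)r)}\to\infty .
$$
The three assertions now follow from (6.1). ∎

## 7 Consistency

HJ prove consistency against alternatives whose moment generating function is finite everywhere. Ebner and Henze (2020, Section 2.2) conjecture that this condition can be dropped. For the characteristic function test, the corresponding result is due to Csörgő (1989).

**Theorem 7.1.** *Let $\beta>1$ be fixed, and let $X$ have any absolutely continuous non-normal distribution. Then $\liminf_nT_{n,\beta}/n>0$ almost surely. Hence the test is consistent at each level $\alpha\in(0,1)$.*

*Proof.* Almost surely, the empirical laws of the $X_j$ converge weakly to the law of $X$, and $S_n$ is invertible for all $n>d$. Fix such an outcome, and suppose that $T_{n,\beta}/n\to0$ along a subsequence.

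Along a further subsequence, $M_n\to m$ almost everywhere. Finite convex functions that converge on a dense subset of $\mathbb R^d$ converge locally uniformly, so $M_n\to m$ everywhere. The continuity theorem for moment generating functions and the Cramér–Wold device now show that the empirical laws of the $Y_{n,j}$ converge to $\mathrm N_d(0,\mathrm I_d)$.

Let $u\ne0$ and $\theta_n=S_n^{1/2}u/|S_n^{1/2}u|$. By compactness of the sphere, the empirical laws of the $\theta_n^\top Y_{n,j}$ converge to $\mathrm N(0,1)$. Those of
$$
u^\top X_j=|S_n^{1/2}u|\,\theta_n^\top Y_{n,j}+u^\top\overline X_n
$$
converge to the non-degenerate law of $u^\top X$. By the convergence of types theorem, $u^\top X$ is normal. Since $u$ is arbitrary, $X$ is normal, a contradiction.

Finally, Theorem 2.1 and monotonicity in $\beta$ show that $T_{n,\beta}=o_{\mathbb P}(n)$ under $H_0$. The critical values are therefore $o(n)$. ∎

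## 8 Normality of the innovations in GARCH models

Let $X_j=\Sigma_j^{1/2}(\vartheta_0)\varepsilon_j$, $j\in\mathbb Z$, be strictly stationary, with i.i.d. innovations $\varepsilon_j$. We assume that $X_j$ is a function of $\varepsilon_j,\varepsilon_{j-1},\ldots$, and that $\Sigma_j(\vartheta)=\Sigma(\vartheta;X_{j-1},X_{j-2},\ldots)$. Let $\widetilde\Sigma_j(\vartheta)$ be the same matrix with initial values in place of $X_0,X_{-1},\ldots$.

Define $W_n^G$ and $T^G_{n,\beta}$ from the residuals $Y_{n,j}=\widetilde\Sigma_j^{-1/2}(\widehat\vartheta_n)X_j$. The null hypothesis $H_{0,G}$ states that $\varepsilon_1\sim\mathrm N_d(0,\mathrm I_d)$. With $|\cdot|$ also denoting the spectral norm, we make three assumptions.

**(G1)** $\sqrt n(\widehat\vartheta_n-\vartheta_0)=O_{\mathbb P}(1)$.

**(G2)** $\sup_\vartheta|\widetilde\Sigma_j^{-1/2}(\vartheta)-\Sigma_j^{-1/2}(\vartheta)|\le C_0\varrho^j$ for some $\varrho\in(0,1)$ and some finite random variable $C_0$. Also, $\mathbb E|X_1|^\varsigma<\infty$ for some $\varsigma\in(0,1]$.

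**(G3)** $\Sigma_j^{-1/2}$ is continuously differentiable on a ball $\mathcal U$ around $\vartheta_0$, and $\mathbb EB_1^2<\infty$, where
$$
B_j=\sup_{\vartheta\in\mathcal U}\max_i\Big|\frac{\partial\Sigma_j^{-1/2}(\vartheta)}{\partial\vartheta_i}\,\Sigma_j^{1/2}(\vartheta_0)\Big| .
$$

These conditions follow from (A.1)–(A.6) of HJ, when their moment bounds in (A.6) are read as bounds on each partial derivative. We need neither second derivatives nor a linear expansion of the estimator.

**Theorem 8.1.** *Under $H_{0,G}$ and (G1)–(G3), Theorems 2.1–2.3 hold for $W_n^G$ and $T^G_{n,\beta_n}$, with the same constants and limits. Moreover, if $T_{n,\beta}$ is computed from an i.i.d. normal sample, then*
$$
\sup_{1<\beta\le2}\ \sup_x\big|\mathbb P(T^G_{n,\beta}\le x)-\mathbb P(T_{n,\beta}\le x)\big|\to0.\tag{8.1}
$$

**Remark 8.2.** For $\beta>2$, the limit in Theorem 5.1 of HJ depends on the model, on $\vartheta_0$ and on the estimator. They therefore use a bootstrap that refits the model to each resample. By (8.1), for $\beta\le2$ the critical values simulated for i.i.d. data are asymptotically valid.

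*Proof of Theorem 8.1.* For the first assertion, it suffices to verify (R). On the event $\{\widehat\vartheta_n\in\mathcal U\}$, whose probability tends to one,
$$
|\Delta_{n,j}|\le C|\widehat\vartheta_n-\vartheta_0|\,B_j|\varepsilon_j|+C_0\varrho^j|X_j| .
$$
Let $0\le a<1/2$. Since $B_j$ and $\varepsilon_j$ are independent, both $n^{-1}\sum_jB_j^2|\varepsilon_j|^2$ and $n^{-1}\sum_jB_j|\varepsilon_j|e^{a|\varepsilon_j|^2}$ have bounded expectations. By (G1), the first term of the bound satisfies both requirements of (R).

By the Cauchy–Schwarz inequality, the variables $|X_j|e^{a|\varepsilon_j|^2}$ have bounded moments of order $\varsigma/2$. Hence $\sum_{j\ge1}\varrho^j|X_j|e^{a|\varepsilon_j|^2}<\infty$ almost surely, which handles the second term.

Suppose that (8.1) fails. Then the distance stays bounded away from 0 along a subsequence with suitable $\beta_n\in(1,2]$. Along a further subsequence, one of Theorems 2.1–2.3 applies, and both statistics have the same limit under the same normalization.

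Each of the limit laws is continuous. For Theorem 2.3 b), this holds because the law is infinitely divisible with infinite Lévy measure (Sato, 1999, Theorem 27.4). The distribution functions therefore converge uniformly to the same limit, a contradiction. ∎

## 9 Conclusions

Together with the theorem of HJ, our results describe the null distribution of $T_{n,\beta}$ along every bounded sequence of admissible weight parameters. For fixed $\beta<2$, the extreme observations determine the limit. Near $\beta=2$ they compete with the bulk of the sample, and at $\beta=2$ the two contributions balance in dimension four. For $\beta\le2$, parameter estimation does not affect the limit, for i.i.d. and GARCH data alike.

We have not obtained rates of convergence or studied finite-sample power. The scales near $\beta=2$ are logarithmic, so the convergence may be slow, and simulated critical values remain advisable.
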